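# The Complexity of High-Precision Joint Statistics of Partial Sums of Ordered i.n.d. Exponential Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known closed forms for the joint statistics of partial sums of $N$ ordered independent, non-identically distributed (i.n.d.) exponential random variables (RVs) have exponentially many terms. We determine when this cost can be avoided. Suppose that the partial sums cut the ranks into $q$ blocks of consecutive ranks. For exponential RVs, and more generally for finite Erlang mixtures, we evaluate the joint moment generating function (MGF) and the probability of any polyhedral event to $b$ bits in time $(L+b)^{O(q)}$, where $L$ is the input length. In particular, the capture probability of a RAKE receiver is computable in polynomial time for every power delay profile. The exponent is optimal up to a constant factor under the exponential time hypothesis. When $q$ is unrestricted, high-precision evaluation is #P-hard, even for the single sum of every third ordered exponential RV. Both lower bounds hold when all average powers agree within a factor $1+1/N$.

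## I. Introduction

A generalized selection combining (GSC) receiver ranks its diversity paths and combines some of them. Its error, outage and capture probabilities are therefore governed by partial sums of ordered RVs. Under Rayleigh fading the unordered RVs are exponential, and their means form the power delay profile.

Nam, Alouini and Yang [1] developed an MGF-based method for the joint statistics of arbitrary partial sums in the i.i.d. case. Nam, Yang, Alouini and Kim [2] extended it to i.n.d. RVs, with closed forms for Rayleigh fading. The extension has two costs. First, the closed forms sum over subsets of paths. The one for the best $m$ paths and the remainder has at least $N\binom{N-1}{m-1}2^{N-m}$ terms. Second, a sum over nonconsecutive ranks must be split into blocks of consecutive ranks, and each block adds a dimension. It is natural to ask whether either cost is intrinsic.

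Earlier work does not decide this. The joint distribution of ordered i.n.d. RVs can be written with permanents [3], [4]. A permanent formula does not itself imply hardness, since the matrices produced by exponential RVs are very special. Faster methods for the joint distribution of individual order statistics are known when there are two populations [5], [6]. For GSC outage under general fading, rare-event simulation has been developed [7].

We show that the first cost can be removed and, under standard complexity assumptions, the second cannot. Write $u_1\ge\dots\ge u_N$ for the ordered RVs, $L$ for the input length and $b$ for the number of bits requested.

1. With $q$ blocks, the joint statistics of exponential RVs or finite Erlang mixtures can be evaluated in time $(L+b)^{O(q)}$ (Theorem IV.2).
2. For exponential RVs, evaluating the probability density function (PDF), cumulative distribution function (CDF) or MGF of $u_3+u_6+\dots+u_N$ is #P-hard (Theorem V.3).
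3. Under the exponential time hypothesis (ETH), the exponent in 1) must grow linearly in $q$ (Theorem V.4).

The lower bounds hold for average powers within a factor $1+1/N$ of each other. For exactly equal powers, the MGF of every partial sum is an explicit product of $N$ factors [8]. Thus the step from i.i.d. to i.n.d. fading changes the complexity of the problem. To our knowledge, neither the polynomial bound nor the lower bounds were known. The lower bounds use a number of bits that grows with the input. They do not exclude fast evaluation to a fixed accuracy.

Several tools are borrowed. Coefficient extraction is used as in Barvinok's algorithm for permanents of bounded rank [9]. Interpolating exponentials on a geometric grid is standard [10]. Our partition gadgets follow the tradition of [11]. Lower bounds for packing with few bins are due to Jansen, Kratsch, Marx and Schlotter [12] and, in tight form, to Bringmann, Dürr and Węgrzycki [13]. We prove the packing variant that we need but claim no novelty for it. The new link is Theorem V.1: one coefficient in the PDF of a partial sum is exactly a number of balanced partitions.

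## II. Problem Statement and Main Idea

Let $\gamma_1,\dots,\gamma_N$ be independent positive RVs with PDFs $p_i$ and order statistics $u_1\ge\dots\ge u_N$. Given $0=m_0<m_1<\dots<m_q=N$, put $n_k=m_k-m_{k-1}$ and

$$Y_k=\sum_{j=m_{k-1}+1}^{m_k}u_j,\qquad Y=(Y_1,\dots,Y_q).$$

Any collection of partial sums is a linear image of such a vector, where unused ranks also form blocks.

Each $p_i$ is given as a finite mixture of Erlang PDFs. Weights and rates are rational numbers in binary, and Erlang orders are in unary. Rates may repeat or be widely spread. This model includes Rayleigh fading and Nakagami fading with integer parameter. The length $L\ge N$ includes the description of the event or argument. To *evaluate* a quantity means to output a rational number within $2^{-b}$ of it. Algorithms are deterministic, and time is counted in bit operations.

The upper bound has two steps.

- **Step I:** Write the law of $Y$ through integrals of dimension at most $2q$, whose subset sums are coefficients of a product of polynomials.
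- **Step II:** Integrate by a rule whose error decreases exponentially, uniformly over all the rates that occur.

For the lower bounds, we choose the average powers so that a pole of the MGF reaches its largest possible order only for rankings that split the paths into groups of equal total rate.

## III. Common Functions and Useful Relations

### A. Common Functions

We work with PDFs of the form

$$p_i(x)=\sum_{\nu\in J_i}\alpha_\nu\lambda_\nu e^{-\lambda_\nu x},\qquad x>0. \tag{1}$$

The finite sets $J_i$ are disjoint, all rates $\lambda_\nu>0$ are distinct, and the weights $\alpha_\nu$ may have either sign. We call path $i$ the *owner* of each $\nu\in J_i$.

Let $K=\{k:n_k\ge2\}$. The integration variables are $t_1,\dots,t_q>0$ and $w_k>0$ for $k\in K$. Set $w_k=0$ for $k\notin K$, and define

$$v_k=t_k+\dots+t_q,\qquad D_{\nu,k}=e^{-\lambda_\nu v_k}-\zeta_k e^{-\lambda_\nu v_{k-1}}.$$

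Here $\zeta_k$ is a formal variable and $v_0=\infty$, so the second term vanishes for $k=1$.

### B. Simplifying Relationships

**i) Truncation.** Let $E_\lambda$ be exponential with rate $\lambda$. For bounded measurable $f$ and $0\le v<v'\le\infty$,

$$\int_v^{v'}f(x)\lambda e^{-\lambda x}dx=e^{-\lambda v}\,\mathbb E f(v+E_\lambda)-e^{-\lambda v'}\,\mathbb E f(v'+E_\lambda), \tag{2}$$

where the last term is zero if $v'=\infty$.

**ii) Convolution.** By partial fractions, a sum of independent exponential RVs with distinct rates $\lambda_\nu$, $\nu\in S$, has PDF

$$\sum_{\mu\in S}\lambda_\mu e^{-\lambda_\mu w}\prod_{\nu\in S\setminus\{\mu\}}\frac{\lambda_\nu}{\lambda_\nu-\lambda_\mu}. \tag{3}$$

**iii) Sum over rankings.** Let $\gamma_i$ be exponential with rate $\lambda_i$, with repetitions allowed. Let $Z=\sum_jc_ju_j$ with $c_j\ge0$. Put $C_j=c_1+\dots+c_j$ and $\Lambda_j(\pi)=\lambda_{\pi(1)}+\dots+\lambda_{\pi(j)}$. The ordered vector has PDF $\sum_\pi\prod_j\lambda_{\pi(j)}e^{-\lambda_{\pi(j)}u_j}$. Integrating over the spacings $u_j-u_{j+1}$, with $u_{N+1}=0$, gives the classical formula

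$$M(s):=\mathbb E e^{-sZ}=\Big(\prod_{i}\lambda_i\Big)\sum_\pi\prod_{j=1}^N\frac1{\Lambda_j(\pi)+sC_j},\qquad s\ge0. \tag{4}$$

At $s=0$ this yields, for any positive rates,

$$\sum_\pi\prod_{j=1}^{N-1}\frac1{\Lambda_j(\pi)}=\frac{\lambda_1+\dots+\lambda_N}{\lambda_1\cdots\lambda_N}. \tag{5}$$

**iv) Integration of exponential sums.** The following lemma is proved in Appendix A. Its cost does not depend on the number of terms.

**Lemma III.1.** *Let $1\le D\le B$ be integers. Let $G(x)=\sum_\omega g_\omega e^{-a_\omega\cdot x}$ be a finite sum on $\mathbb R_+^D$ with*

$$\sum_\omega|g_\omega|\le2^B,\qquad 2^{-B}\le a_{\omega,j}\le2^B.$$

*Let $Q\subset\mathbb R_+^D$ be a rational polyhedron of description length at most $B$. Then $\int_QG$ can be evaluated in time $(B+b)^{O(D)}$ from $(B+b)^{O(D)}$ values of $G$. These values are needed to $(B+b)^{O(1)}$ bits, at rational points of bit length $(B+b)^{O(1)}$.*

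## IV. Cases When the Number of Blocks Is Bounded

Let $h=(h_1,\dots,h_q)$ range over the integer vectors with $h_1=0$ and $0\le h_k<n_k$. Define the linear map

$$y_k^h(t,w)=n_kv_k+h_kt_{k-1}+w_k,\qquad t_0=0.$$

A *selection* $(\iota,\mu)$ consists of paths $\iota_1,\dots,\iota_q$ and terms $\mu_k\in\bigcup_iJ_i$ for $k\in K$, such that these paths and the owners of these terms are all distinct. Let $I(\iota,\mu)$ be the set of remaining paths. With further formal variables $z_k$, put

$$\Psi_{\iota,\mu}=\prod_{k\in K}D_{\mu_k,k}\prod_{i\in I(\iota,\mu)}\Bigg(\sum_{k\in K}z_k\sum_{\nu\in J_i}\frac{\alpha_\nu\lambda_\nu D_{\nu,k}}{\lambda_\nu-\lambda_{\mu_k}}\Bigg). \tag{6}$$

Let $\Psi^h_{\iota,\mu}$ be the coefficient of $\prod_{k\in K}z_k^{n_k-2}\zeta_k^{h_k}$ in (6), and define

$$G_h(t,w)=\sum_{(\iota,\mu)}\Psi^h_{\iota,\mu}\prod_{k=1}^qp_{\iota_k}(v_k)\prod_{k\in K}\alpha_{\mu_k}\lambda_{\mu_k}e^{-\lambda_{\mu_k}w_k}. \tag{7}$$

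**Theorem IV.1** (Joint law of the block sums). *Under (1), every bounded measurable $f$ satisfies*

$$\mathbb E f(Y)=\sum_h\int_{\mathbb R_+^{q+|K|}}f\big(y^h(t,w)\big)\,G_h(t,w)\,dt\,dw. \tag{8}$$

*Proof.* Split the sample space according to the path $\iota_k$ of rank $m_k$ and the set of the other $n_k-1$ paths in block $k$, for every $k$. Write $v_k$ for the value of path $\iota_k$. The change from $v$ to $t$ has Jacobian one. Given $v$, each other path of block $k$ is integrated separately over $(v_k,v_{k-1})$.

For each such path, expand its PDF by (1) and apply (2). The path becomes an exponential RV shifted by either $v_k$ or $v_{k-1}$. The two signed weights are the coefficients of $D_{\nu,k}$. If $h_k$ paths take the second shift, the block sum is

$$v_k+(n_k-1-h_k)v_k+h_kv_{k-1}+w_k=y_k^h(t,w),$$

where $w_k$ is the sum of the $n_k-1$ unshifted exponential RVs, and the third term is absent for $k=1$.

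For $k\in K$, apply (3) to $w_k$. This singles out a term $\mu_k$. Each of the other $n_k-2$ terms in the block receives the factor $\lambda_\nu/(\lambda_\nu-\lambda_{\mu_k})$.

Now fix $(\iota,\mu)$ and $h$. What remains is a sum over a block, a term and a shift for each path in $I(\iota,\mu)$, and over a shift for each $\mu_k$. The summand is a product over paths. The only constraints are that block $k$ receives $n_k-2$ paths of $I(\iota,\mu)$ and has $h_k$ second shifts. These counts are the exponents of $z_k$ and $\zeta_k$ in (6), so the sum is $\Psi^h_{\iota,\mu}$. Every term decays exponentially in every integration variable, which justifies the rearrangement. ∎

**Theorem IV.2** (Evaluation of the joint statistics). *Let the $\gamma_i$ be independent finite Erlang mixtures, given as in Section II. Let $\mathcal P\subset\mathbb R^q$ be a rational polyhedron and $s\in\mathbb Q_{\ge0}^q$. Then $\Pr[Y\in\mathcal P]$ and $\mathbb E e^{-s\cdot Y}$ can be evaluated in time $(L+b)^{O(q)}$, with an absolute implied constant.*

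*Proof.* We first reduce to (1). The Erlang components contain at most $L$ exponential stages in total. Let $\eta=2^{-b-2}/L$. Replace each stage rate $\lambda$ by one of the numbers $\lambda(1+j\eta/L)$, $0\le j\le L$, choosing greedily so that all new rates are distinct.

For $\lambda'\ge\lambda$ we have $\lambda e^{-\lambda x}\ge(\lambda/\lambda')\lambda'e^{-\lambda'x}$. Hence each replacement costs at most $\eta$ in total variation, and both target quantities change by at most $2^{-b-2}$. By (3), the new PDFs have the form (1), with data of bit length $(L+b)^{O(1)}$.

When fully expanded, $G_h$ is a sum of at most $L^{O(N)}$ exponentials. Each coefficient is a product of $O(N)$ rational numbers of polynomial bit length. Each rate is a nonempty sum of at most $N$ of the $\lambda_\nu$. Thus $G_h$ satisfies the hypotheses of Lemma III.1 with $D\le2q$ and $B=(L+b)^{O(1)}$. So does $G_he^{-s\cdot y^h}$, since $y^h$ has nonnegative coefficients.

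To compute a value of $G_h$, we use the unexpanded form. There are at most $L^{2q}$ selections. For each, (6) is a product of at most $N$ polynomials, and every partial product has at most $(N+1)^{2q}$ coefficients. Replace each exponential in (6) and (7) by a rational number in $[0,1]$ within $\varepsilon$ of it, and then compute exactly. The error is at most $2N2^B\varepsilon$. A value with polynomially many bits therefore costs $(L+b)^{O(q)}$ operations.

There are at most $N^q$ vectors $h$. For each, apply Lemma III.1 with accuracy $2^{-b-1}N^{-q}$. For the probability, integrate $G_h$ over $\{(t,w)\ge0:y^h(t,w)\in\mathcal P\}$. For the MGF, integrate $G_he^{-s\cdot y^h}$ over the orthant. Summing as in (8) completes the proof. ∎

The theorem also covers Rice fading with rational parameters, provided the largest Rice factor is added to $L$. Indeed, a Rice power with factor $\kappa$ is a Poisson($\kappa$) mixture of Erlang RVs. Truncating after $n$ terms and renormalizing gives rational weights and costs at most $e^\kappa2^{-n}$ in total variation.

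## V. Cases When the Number of Blocks Grows

From now on, the $\gamma_i$ are exponential. Let $N=rd$ with $d\ge2$, and consider the single partial sum

$$Z_{r,d}=u_d+u_{2d}+\dots+u_{rd}.$$

It cuts the ranks into $q=2r$ blocks.

Let $a_1,\dots,a_N$ be integers with sum zero. Let $\mathcal N(a)$ be the number of unordered partitions of $\{1,\dots,N\}$ into $r$ sets of size $d$, each with $a$-sum zero. Choose the rates

$$\lambda_i=A+a_i,\qquad A=3N\Big(1+\sum_i|a_i|\Big). \tag{9}$$

The average powers $1/\lambda_i$ then agree within a factor $1+1/N$. Put $\rho_0=dA$ and $\Lambda=\sum_i\lambda_i=r\rho_0$.

**Theorem V.1** (An MGF coefficient that counts partitions). *With the rates (9), the rational function $M(s)=\mathbb E e^{-sZ_{r,d}}$ satisfies*

$$\lim_{s\to-\rho_0}\Big(1+\frac{s}{\rho_0}\Big)^rM(s)=\mathcal N(a). \tag{10}$$

*Equivalently, when the PDF of $Z_{r,d}$ is written as a linear combination of Erlang PDFs, the one of order $r$ and rate $\rho_0$ has coefficient $\mathcal N(a)$.*

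*Proof.* In (4) we have $C_j=\lfloor j/d\rfloor$. At $s=-\rho_0$, the $j$th denominator equals

$$(j\bmod d)\,A+a_{\pi(1)}+\dots+a_{\pi(j)}.$$

Since $A>\sum_i|a_i|$, it vanishes exactly when $d$ divides $j$ and the first $j$ values of $a$ sum to zero. Hence a ranking $\pi$ contributes a pole of order at most $r$. The order is $r$ exactly when each of its $r$ consecutive groups of $d$ paths has $a$-sum zero.

Fix an ordered partition $(S_1,\dots,S_r)$ into such groups. For $j=kd$, the denominator is $k(s+\rho_0)$. For $j=(k-1)d+l$ with $0<l<d$, its value at $s=-\rho_0$ is the sum of the first $l$ rates within $S_k$. By (5), summing over the internal orders of $S_k$ gives $\rho_0/\prod_{i\in S_k}\lambda_i$. So this ordered partition contributes

$$\Big(\prod_i\lambda_i\Big)\frac1{r!\,\rho_0^r}\prod_{k=1}^r\frac{\rho_0}{\prod_{i\in S_k}\lambda_i}=\frac1{r!}$$

to the limit. There are $r!\,\mathcal N(a)$ such ordered partitions. ∎

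As a check, take $r=d=2$ and $a=0$, and rescale the rates to one. Then $M(s)=\big(\tfrac2{2+s}\big)^2\tfrac3{3+s}$. The limit is $3$, the number of pairings of four paths.

The pole lies outside the region where the MGF converges. The next lemma, proved in Appendix B, recovers its coefficient from ordinary numerical values.

**Lemma V.2.** *Suppose an oracle evaluates any one of the PDF, CDF and MGF of $Z_{r,d}$ at positive rational arguments, for the rates (9). Then $\mathcal N(a)$ can be computed in time $\Lambda^{O(1)}$, using queries with $L+b\le\Lambda^{O(1)}$. The implied constants are absolute.*

**Theorem V.3** (Hardness of a single partial sum). *Evaluating the PDF, the CDF or the MGF of $u_3+u_6+\dots+u_N$ for independent exponential RVs is #P-hard under polynomial-time Turing reductions. This holds with $b$ and the integer rates written in unary, and with all average powers within a factor $1+1/N$.*

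*Proof.* Counting the perfect matchings of a bipartite graph is #P-hard [14]. Take such a graph with $r$ edges, no isolated vertices, and vertices numbered $1,\dots,n$ on each side. Create $N=3r$ items with the following vectors in $\mathbb Z^5$:

- for each edge $(v,w)$, one item $(-1,-1,-v,-w,0)$;
- for each left vertex $v$, $\deg v$ items $(1,0,v,0,\epsilon)$;
- for each right vertex $w$, $\deg w$ items $(0,1,0,w,-\epsilon)$.

At each vertex, exactly one item is *marked* and has $\epsilon=1$. The others have $\epsilon=0$. Encode $(x_0,\dots,x_4)$ as $a=\sum_jx_j(3n+1)^j$. These integers sum to zero. The coordinates of a sum of three vectors are at most $3n$ in absolute value, so three integers sum to zero exactly when their vectors do.

By the first two coordinates, a zero-sum triple has one item of each kind. By the next two, it consists of an edge and one item from each of its endpoints. By the last, the endpoint items are both marked or both unmarked.

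In a partition into zero-sum triples, the edges that receive marked items therefore form a perfect matching. Conversely, given a perfect matching, the unmarked items at each vertex can be assigned to its other edges in any order. Hence

$$\mathcal N(a)=\#\{\text{perfect matchings}\}\cdot\prod_{\text{vertices }x}(\deg x-1)!.$$

Since $\Lambda$ is polynomial in $n$, Lemma V.2 completes the reduction. ∎

Consequently, unless $\mathrm{FP}=\#\mathrm P$, the framework of [2] has no replacement that handles every partial sum in time polynomial in $L+b$.

We now turn to the exponent. By the sparsification lemma [15], ETH implies that, for some $c>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{cn})$.

**Theorem V.4** (Optimality of the exponent). *Assume ETH. There are $\delta>0$ and $r_0$ such that, for every fixed $r\ge r_0$, none of the PDF, CDF and MGF of $Z_{r,d}$ can be evaluated in time $O\big((L+b)^{\delta r}\big)$. Here $d$ is part of the input, and the RVs are independent exponentials with average powers within a factor $1+1/N$.*

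*Proof.* Put $k=r-1\ge2$. Appendix C maps a formula with $n$ clauses to integers $a_1,\dots,a_{rd}$ with sum zero, such that the formula is satisfiable exactly when $\mathcal N(a)>0$. The running time, $N$ and $\max_i|a_i|$ are all $O_k(2^{c_1n/k})$, with $c_1$ absolute.

Suppose an algorithm as in the statement exists. By Lemma V.2, it decides satisfiability in time $O_k\big(2^{c_2(1+\delta r)n/k}\big)$, with $c_2$ absolute. Since $r\le2k$, the exponent is at most $(c_2/k+2c_2\delta)n$. For $\delta=c/(4c_2)$ and $k>2c_2/c$, this is less than $cn$, contradicting ETH. ∎

## VI. Application Examples

### A. Capture Probability and Outage with Self-Interference

Let $Y_1$ be the sum of the best $m$ paths and $Y_2$ the sum of the rest. The capture event studied in [2] is $(1-T)Y_1>TY_2$. The outage event with self-interference coefficient $\alpha$ is $Y_1-\alpha TY_2<T$. Both are half-planes with $q=2$. Theorem IV.2 evaluates their probabilities in time polynomial in $L+b$, with an exponent independent of $m$, $N$ and the profile.

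### B. Joint Statistics Among the Best $N_s$ Paths

The joint CDF of $u_m$ and $\sum_{j\le N_s,\,j\ne m}u_j$ needs at most four blocks. That of $\sum_{j\le m}u_j$ and $\sum_{m<j\le N_s}u_j$ needs at most three. Both can be evaluated in polynomial time.

### C. Small Outage Probabilities

For Rayleigh paths and rational $x>0$, every partial sum $Z$ satisfies

$$\Pr[Z\le x]\ge\prod_i\big(1-e^{-\lambda_ix/N}\big)\ge2^{-L^{O(1)}}.$$

Hence the GSC outage probability can be computed to *relative* error $2^{-b}$ in polynomial time. Monte Carlo averaging, even with bounded relative variance, uses a number of samples exponential in $b$.

## Appendix A: Derivation of Lemma III.1

Let $n=C(B+b)^2$ for a sufficiently large absolute integer $C$, and let $T=n2^B$. The integral of $|G|$ outside $[0,T]^D$ is at most $D2^{B+BD}e^{-n}$.

Take the breakpoints $0$ and $2^{-B-1}(3/2)^l$, $l=0,1,\dots$, stopping at the first one $T'\ge T$. This gives $O(B+\log n)$ intervals, and $T'\le2T$. On each interval, interpolate at $n$ equally spaced nodes.

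For $e^{-ax}$ on $[\tau,3\tau/2]$, the Lagrange remainder is at most

$$\frac{a^ne^{-a\tau}(\tau/2)^n}{n!}\le2^{-n}.$$

The same bound holds on the first interval, because $a\le2^B$.

Let $\mathcal IG$ be the tensor-product interpolant on the resulting boxes. The interpolant of $e^{-a\cdot x}$ is the product of the one-dimensional interpolants. Its error is therefore at most $(1+2^{-n})^D-1\le2^{D-n}$. By linearity,

$$\int_{[0,T']^D}|G-\mathcal IG|\le2^{B+D-n}(2T)^D.$$

For $C$ large, this bound and the tail bound are each below $2^{-b-2}$.

Each one-dimensional Lagrange basis polynomial is bounded by $n^{n-1}$ on its interval. An error $\varepsilon$ in the node values thus changes the integral by at most $\varepsilon n^{nD}(2T)^D$. Polynomially many bits make this less than $2^{-b-2}$. There are $(B+b)^{O(D)}$ nodes, all of polynomial bit length.

It remains to integrate a rational polynomial of degree at most $nD$ over the intersection of each box with $Q$. Discard intersections of lower dimension. Each remaining polytope has at most $B+2D$ facets. Enumerate its vertices and form its barycentric subdivision, which has at most $(B+2D)^D$ simplices.

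Map each simplex affinely to the standard simplex and expand the polynomial. There are at most $(nD+1)^D$ monomials, and $\prod_jx_j^{\kappa_j}$ integrates to $\prod_j\kappa_j!\big/\big(D+\sum_j\kappa_j\big)!$. These are exact rational computations with total bit cost $(B+b)^{O(D)}$. ∎

## Appendix B: Derivation of Lemma V.2

Let $\mathcal R=\{l/k:1\le l\le\Lambda,\ 1\le k\le r\}$, with $l$ and $k$ integers, and let $R=|\mathcal R|\le r\Lambda$. By (4), every pole of $M$ is at $-\rho$ for some $\rho\in\mathcal R$. Since $\Lambda_j(\pi)$ increases strictly in $j$, at most one denominator vanishes there for each value of $C_j$. So every pole has order at most $r$. Also $M(s)\to0$ as $s\to\infty$.

Partial fractions and Theorem V.1 now give

$$S(x):=\Pr[Z_{r,d}>x]=\sum_{\rho\in\mathcal R}P_\rho(x)e^{-\rho x},\qquad\deg P_\rho<r,$$

where $x^{r-1}$ has coefficient $\mathcal N(a)\rho_0^{r-1}/(r-1)!$ in $P_{\rho_0}$.

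**i) CDF and PDF.** Put $\theta_\rho=e^{-\rho/\Lambda}$ and $\theta=\theta_{\rho_0}=e^{-1/r}$. Define

$$\chi(z)=(z-\theta)^{r-1}\prod_{\rho\ne\rho_0}(z-\theta_\rho)^r=\sum_{j=0}^{rR-1}\chi_jz^j.$$

Let $\mathsf T$ be the forward shift on sequences. The operator $(\mathsf T-\theta_\rho)^e$ annihilates $j^l\theta_\rho^j$ for $l<e$. Moreover, $(\mathsf T-\theta)^{r-1}$ sends $j^{r-1}\theta^j$ to $(r-1)!\,\theta^{j+r-1}$. Apply $\chi(\mathsf T)$ to the sequence $S(j/\Lambda)$ at $j=1$. Using $\rho_0/\Lambda=1/r$, we obtain

$$\sum_j\chi_j\,S\Big(\frac{j+1}\Lambda\Big)=\mathcal N(a)\cdot\frac{1}{e\,r^{r-1}}\prod_{\rho\ne\rho_0}(\theta-\theta_\rho)^r. \tag{11}$$

Since $\rho_0$ is an integer, $|\rho-\rho_0|\ge1/r$ for $\rho\neq\rho_0$. Hence $|\theta-\theta_\rho|\ge1/(er\Lambda)$, and the multiplier of $\mathcal N(a)$ has magnitude at least $(er\Lambda)^{-rR}$. Also $\sum_j|\chi_j|\le2^{rR}$.

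Thus $rR$ values of $S$ and the numbers $\theta_\rho$, each known to $O(rR\log\Lambda)$ bits, determine $\mathcal N(a)$ within $1/4$. Rounding gives it exactly. For the PDF $-S'$, the same identity holds with an extra factor $\rho_0$ on the right.

**ii) MGF.** The function $H(s)=M(s)\prod_{\rho\in\mathcal R}(s+\rho)^r$ is a polynomial of degree less than $rR$, and

$$H(-\rho_0)=\mathcal N(a)\,\rho_0^r\prod_{\rho\ne\rho_0}(\rho-\rho_0)^r.$$

The multiplier has magnitude at least $r^{-rR}$. Lagrange interpolation expresses $H(-\rho_0)$ through $M(1),\dots,M(rR)$, with explicit rational weights of magnitude at most $\Lambda^{O(rR)}$. Again $O(rR\log\Lambda)$ bits suffice.

In both cases $rR\le\Lambda^3$, so the cost is polynomial in $\Lambda$. ∎

## Appendix C: From Satisfiability to Balanced Partitions

Fix $k\ge2$ and a 3-CNF formula with $n$ clauses.

**i) Packets.** Split the clauses into $k$ groups, each involving at most $g=3\lceil n/k\rceil$ variables. For each variable, list the groups that contain it and link consecutive ones. Every group has at most $2g$ links.

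Bundle the links between each pair of groups into as few *packets* as possible, with at most $\ell=\lceil g/k\rceil$ links per packet. Each group belongs to at most $2g/\ell+k\le3k$ packets. Let $W=2^\ell$. A satisfying assignment of a group gives each of its packets $e$ a value $x_e\in\{0,\dots,W-1\}$. The formula is satisfiable exactly when the groups have satisfying assignments that agree on every packet.

**ii) Tokens.** For each packet $e$, supply $W$ tokens of type $e^+$ and $W$ of type $e^-$. An assignment of the lower-numbered group of $e$ *demands* $x_e$ tokens of type $e^+$ and $W-x_e$ of type $e^-$. An assignment of the other group, with value $x'_e$, demands $W-x'_e$ and $x'_e$, respectively. The supply meets both demands exactly when $x_e=x_e'$.

Number the types $\tau=1,2,\dots$. There are at most $3k^2$ types, and the full demand of an assignment involves at most $6k$ of them. Give a token of type $\tau$ the weight

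$$\sum_{j=0}^{12k}\tau^j\beta^j,\qquad\beta=W(3k^2)^{12k+1}+1.$$

No carries occur in base $\beta$ when any set of tokens is added.

We claim that a set of tokens with the same weight as a demand has exactly the demanded multiplicities. The two multiplicity vectors have equal moments of orders $0,\dots,12k$. Apply them to the nonnegative polynomial $\prod_\tau(z-\tau)^2$, where the product is over the demanded types. This shows that the set contains only those types. The Vandermonde system then forces equal multiplicities.

**iii) Selectors.** Let $\Omega\le\beta^{12k+1}$ be one more than the total token weight. Put $T_i=(k+i)\Omega$ for $1\le i\le k$. For each satisfying assignment of group $i$, create a *selector* whose weight is $T_i$ minus the weight of its demand.

Consider a set of selectors and tokens of weight $T_i$. It contains a selector, since all tokens together weigh less than $\Omega$. It cannot contain two, since each weighs more than $k\Omega$. A selector of group $j$ together with any tokens has weight in $(T_j-\Omega,T_j+\Omega)$, so $j=i$. By ii), the tokens in the set are exactly the demand of that selector.

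Hence the formula is satisfiable exactly when there are disjoint sets of items with weights $T_1,\dots,T_k$.

**iv) Equal weights and sizes.** Let $U$ be the total weight so far, let $r=k+1$, and put $T_r=U-\sum_{i\le k}T_i$. If $T_r<0$, the formula is unsatisfiable, and we output $d=2$ and $a=(1,\dots,1,1-2r)$, for which $\mathcal N(a)=0$.

Otherwise, add $r$ *anchors* with weights $3U-T_i\in[2U,3U]$. In a partition into $r$ sets of weight $3U$, no set contains two anchors, so each contains exactly one. Such a partition therefore exists exactly when the formula is satisfiable.

Let $d$ be the present number of items, and add $(r-1)d$ items of weight zero. Any such partition can now be padded to sets of size $d$. Finally, set

$$a_i=d\cdot(\text{weight of item }i)-3U.$$

Then $\sum_ia_i=0$, and $\mathcal N(a)>0$ exactly when the formula is satisfiable.

There are at most $k2^g$ selectors and $3k^2W$ tokens. Moreover,

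$$\log_2\Omega\le(12k+1)\ell+O_k(1)=O(n/k)+O_k(1).$$

So $N$, $\max_i|a_i|$ and the construction time are $O_k(2^{c_1n/k})$ for an absolute constant $c_1$. ∎
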